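# RoPE and Stable Rank: An Invariance Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Positional Embedding (RoPE) turns each key and query through angles proportional to its position, and on long inputs this spreads a tight cluster over many directions. Wertheimer et al. (2026) quantify the effect for rank-one inputs: the stable rank grows by an explicit limiting factor between 2 and the head dimension $d$. Their proof expands a Gram matrix into trigonometric sums and estimates every entry. We prove the same theorem from two observations. Along an eigenvector of the one-step rotation, RoPE changes only a phase. In the limit, the Gram matrix commutes with that rotation, so its norm is attained at one of those eigenvectors. The proof needs no exponential-sum estimate, irrationality argument, or eigenvalue perturbation bound. It also applies to partial RoPE.

## 1 Introduction

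Attention layers compare tokens through inner products of queries and keys. Many language models make this comparison depend on position by using RoPE (Su et al., 2023), which applies the $j$-th power of a fixed rotation $R$ to the vector at position $j$. Vectors that begin nearly parallel are thus carried apart as the input grows.

Wertheimer et al. (2026) connect this dispersion to the failure of attention sinks on long inputs. Their main theorem concerns a rank-one key or query matrix $X=uv^\top\in\mathbb R^{n\times d}$, where $v$ is a unit vector and the row lengths vary slowly. Writing $\mathcal R(X)$ for the matrix after RoPE, and $\alpha_k$ for the length of $v$ in the $k$-th rotation plane, it states that

$$
\lim_{n\to\infty}\frac{\operatorname{srank}(\mathcal R(X))}{\operatorname{srank}(X)}=\frac{2}{\max_k\alpha_k^2}\in[2,d].
$$

We give a shorter proof of this exact limit, with no added hypothesis. The idea is to use symmetry to locate a top principal direction of the limiting point cloud. The energy in that direction turns out to be the same before and after RoPE, so there is no sum over positions to evaluate. The complete proof is in Appendix A.1.

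## 2 Background and Related Work

**Position Encoding** by RoPE splits the channels into $d/2$ planes, each with its own frequency (Su et al., 2023). Partial variants leave some planes unrotated (Barbero et al., 2024), as does RoPE-ID (Wertheimer et al., 2026). All of them apply successive powers of one orthogonal matrix. Wang et al. (2026) study transformations that commute with RoPE, for use in quantisation. We use commutation too, but do not need a classification of the commuting matrices.

**Cluster Dispersion:** The theorem is due to Wertheimer et al. (2026, Theorem 1), and theirs is the only earlier proof we know. We keep their opening reduction to the top eigenvalue of a Gram matrix. Related averages appear in Zhang (2026), who notes that fast planes become isotropic when a covariance is averaged over rotations. Zilberman and Rosset (2026) study long-run moments of RoPE scores through equidistribution on a torus.

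**Ergodic Averages** are the source of our main device: a long average barely changes under a one-step shift, so its limit points are invariant. This is the classical argument of Kryloff and Bogoliouboff (1937), also used to prove the mean ergodic theorem (Yosida, 1938) and its weighted form (Cohen, 1940). Our contribution is to combine it, in this setting, with the textbook argument that commuting matrices share an eigenvector. Both arguments are written out below, and no ergodic theorem is assumed.

## 3 Analysis

### 3.1 From Stable Rank to an Average

The stable rank of a nonzero matrix is $\operatorname{srank}(X)=\|X\|_F^2/\|X\|_2^2$, which equals 1 for $X=uv^\top$. After RoPE, the $j$-th row is $u_j(R^jv)^\top$ and still has length $|u_j|$. The new stable rank is therefore $1/\|G_n\|_2$, where

$$
G_n=\sum_{j=1}^n\frac{u_j^2}{\|u\|_2^2}\,(R^jv)(R^jv)^\top .
$$

For a unit vector $z$, real or complex, $z^*G_nz$ is the fraction of the cloud's energy in direction $z$. We need the largest such fraction.

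### 3.2 An Eigenvector Perspective on Dispersion

If $z$ is an eigenvector of $R$, the fraction is exactly $|z^*v|^2$ at every length, because rotation changes that coordinate only by a phase.

In the limit, no other direction does better. Rotating the cloud by $R$ just shifts the weights by one position, which has a vanishing effect when they vary slowly. The top eigenspace of any limit of $G_n$ is therefore preserved by $R$, and so contains an eigenvector of $R$. We record the conclusions informally here, leaving precise statements and proofs to Appendix A.1.

**Lemma 1.** *If the row lengths vary slowly, then $\|G_n\|_2$ tends to the largest value of $|z^*v|^2$ over unit eigenvectors $z$ of $R$.*

For standard RoPE, each rotation plane supplies two conjugate eigenvectors, which split the energy $\alpha_k^2$ of that plane equally. This is the origin of the factor 2.

**Theorem 1.** *If the row lengths vary slowly, standard RoPE multiplies the stable rank of $uv^\top$ by a factor tending to $2/\max_k\alpha_k^2\in[2,d]$.*

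## 4 Results

**Proof Complexity.** Table 1 compares the two proofs after their common reduction to the Gram matrix. Our index shift is a form of summation by parts, performed once on the whole matrix. The main saving is that interactions between different planes never have to be computed or bounded.

*Table 1: Steps in the two proofs of Theorem 1.*

| Task | Wertheimer et al. (2026) | This paper |
|---|---|---|
| Find the value | Expand diagonal and off-diagonal $2\times2$ blocks with trigonometric identities | A phase has modulus 1 |
| Use slow variation | Bound sums at frequencies $2\theta_k$ and $\theta_k\pm\theta_l$ using Abel summation, geometric series, and irrationality | Shift one index |
| Reach the top eigenvalue | Assemble an error matrix and apply Weyl's inequality | Take a limit point and a shared eigenvector |

**Partial RoPE** is covered by the same lemma, which holds for every orthogonal $R$. For a cloud of all-ones vectors with half the channels unrotated, the limiting stable rank is 2, compared with $d$ under standard RoPE (Corollary 1).

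**Finite Lengths** can be treated with the same two identities that prove the lemma. The limit $2/\max_k\alpha_k^2$ is an upper bound on the stable rank for every $n$ and every $u\ne0$, and the convergence has an explicit rate (Corollary 2).

## 5 Discussion

The dispersion theorem follows from a conservation law and a symmetry. RoPE conserves the energy along each eigenvector of its rotation, and approximate shift invariance makes one of these a top principal direction in the limit. The frequency schedule enters only when the eigenvectors are listed. Like the original theorem, our analysis concerns rank-one inputs, and it does not address how closely trained models fit that assumption.

## A Appendix

### A.1 Theoretical Analysis of the Stable Rank Limit

Throughout, the dimension $d$, an orthogonal matrix $R\in\mathbb R^{d\times d}$, and a unit vector $v\in\mathbb R^d$ are fixed. The nonzero vector $u\in\mathbb R^n$ may depend on $n$. For $X=uv^\top$, the matrix $\mathcal R(X)$ has rows $u_j(R^jv)^\top$, $1\le j\le n$.

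Put $w_j=u_j^2/\|u\|_2^2$ for $1\le j\le n$, and $w_0=w_{n+1}=0$. Define

$$
P_j=(R^jv)(R^jv)^\top,\qquad G_n=\sum_{j=1}^n w_jP_j,\qquad \delta_n=\sum_{j=0}^n|w_j-w_{j+1}|.
$$

Let $Z\subset\mathbb C^d$ be the set of unit eigenvectors of $R$, and write $z^*$ for the conjugate transpose.

*Standard RoPE* with base $\theta>1$ is the case where $d$ is even and $R$ is block diagonal with blocks

$$
\begin{bmatrix}\cos\theta_k&-\sin\theta_k\\ \sin\theta_k&\cos\theta_k\end{bmatrix},\qquad \theta_k=\theta^{-2(k-1)/d},\qquad 1\le k\le d/2.
$$

We write $\alpha_k^2=v_{2k-1}^2+v_{2k}^2$.

**Lemma 1 (formal).** *For any orthogonal $R$, if $\delta_n\to0$, then $\|G_n\|_2\to m:=\max_{z\in Z}|z^*v|^2$.*

*Proof of Lemma 1.*

**Conserved Energy.** Let $z\in Z$ have eigenvalue $\lambda$. Since $R$ is orthogonal, $|\lambda|=1$ and $z^*R=\lambda z^*$. Hence $z^*P_jz=|z^*R^jv|^2=|z^*v|^2$. The weights sum to 1, so

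$$
z^*G_nz=|z^*v|^2\qquad\text{for all } n \text{ and all } z\in Z. \tag{1}
$$

**Shift Invariance.** Since $RP_jR^\top=P_{j+1}$ and $\|P_j\|_F=1$,

$$
\|RG_nR^\top-G_n\|_F=\Big\|\sum_{j=0}^n(w_j-w_{j+1})P_{j+1}\Big\|_F\le\delta_n. \tag{2}
$$

**A Shared Eigenvector.** The sequence $G_n$ is bounded, so it suffices to show that every subsequential limit $G$ has $\|G\|_2=m$. Such a $G$ is positive semidefinite and, by (2), commutes with $R$. Thus $R$ maps the top eigenspace of $G$ in $\mathbb C^d$ into itself, and so has an eigenvector there. The maximum of $z^*Gz$ over unit vectors is therefore attained in $Z$, and (1) gives

$$
\|G\|_2=\max_{z\in Z}z^*Gz=m. \qquad\square
$$

**Theorem 1 (formal; Wertheimer et al., 2026).** *Apply standard RoPE to $X=uv^\top$, where $\|v\|_2=1$. Assume that $|u_j|=\Theta(1)$ uniformly in $j$, and that $\sum_{j=1}^{n-1}|u_{j+1}^2-u_j^2|=o(n)$. Then*

$$
\lim_{n\to\infty}\frac{\operatorname{srank}(\mathcal R(X))}{\operatorname{srank}(X)}=\frac{2}{\max_{1\le k\le d/2}\alpha_k^2}\in[2,d].
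$$

*Proof of Theorem 1.* The hypotheses give $\delta_n=(u_1^2+u_n^2+o(n))/\Theta(n)\to0$, so Lemma 1 applies.

The $\theta_k$ are distinct and lie in $(0,1]$, so the $d$ eigenvalues $e^{\pm i\theta_k}$ of $R$ are distinct. Up to a phase, each $z\in Z$ is therefore $(1,\mp i)^\top/\sqrt2$ in one rotation plane and zero elsewhere. Hence $m=\max_k\alpha_k^2/2$.

We have $\operatorname{srank}(X)=1$, $\mathcal R(X)^\top\mathcal R(X)=\|u\|_2^2\,G_n$, and $\operatorname{tr}G_n=1$. The ratio of stable ranks thus equals $1/\|G_n\|_2$, which tends to $1/m$. Finally, the $d/2$ numbers $\alpha_k^2$ sum to 1, so their maximum lies in $[2/d,1]$. $\square$

**Remark 1.** Since $\|G_n\|_2=\|\mathcal R(X)\|_2^2/\|X\|_2^2$, we have also proved the spectral norm limit $\|\mathcal R(X)\|_2/\|X\|_2\to\max_k\alpha_k/\sqrt2$ of Wertheimer et al. (2026, Lemma 1). The proof uses only that $\delta_n\to0$ and that the numbers $e^{\pm i\theta_k}$ are distinct. It therefore allows unbounded row lengths such as $u_j=j$, and frequencies that are rational multiples of $\pi$.

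### A.2 Additional Consequences

Neither result in this section is needed for Theorem 1.

**Corollary 1 (partial RoPE).** *Let $R$ rotate the first $r$ planes by distinct angles in $(0,\pi)$ and fix the others, where $1\le r<d/2$. Put $\beta^2=\sum_{k>r}\alpha_k^2$. If $\delta_n\to0$, then*

$$
\operatorname{srank}(\mathcal R(X))\to\frac{1}{\max\{\beta^2,\ \alpha_1^2/2,\dots,\alpha_r^2/2\}}.
$$

*Proof of Corollary 1.* As before, the stable rank is $1/\|G_n\|_2$, and the rotated planes contribute the values $\alpha_k^2/2$ to the maximum in Lemma 1. The remaining elements of $Z$ are the unit vectors supported on the fixed channels. Over these, the maximum of $|z^*v|^2$ is $\beta^2$. $\square$

For $v=(1,\dots,1)^\top/\sqrt d$ and $r=d/4$, we have $\beta^2=1/2$ and $\alpha_k^2/2=1/d$, so the limit is 2.

**Corollary 2 (finite lengths).** *For standard RoPE, let $\gamma>0$ be the smallest distance between two eigenvalues of $R$, and let $m=\max_k\alpha_k^2/2$. For every $n$ and every $u\neq0$,*

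$$
m\le\frac{1}{\operatorname{srank}(\mathcal R(X))}\le m+\frac{\delta_n}{\gamma}.
$$

*Proof of Corollary 2.* The middle term is $\|G_n\|_2$, and (1) and (2) hold for every $u\ne0$. The lower bound follows from (1).

For the upper bound, write $G_n$ in an orthonormal eigenbasis $z_1,\dots,z_d$ of $R$, with eigenvalues $\lambda_1,\dots,\lambda_d$. By (1), its diagonal part has spectral norm $m$. For $a\ne b$,

$$
z_a^*(RG_nR^\top-G_n)z_b=(\lambda_a\overline{\lambda_b}-1)\,z_a^*G_nz_b,
\qquad |\lambda_a\overline{\lambda_b}-1|=|\lambda_a-\lambda_b|\ge\gamma .
$$

By (2), the off-diagonal part therefore has Frobenius norm, and hence spectral norm, at most $\delta_n/\gamma$. The triangle inequality gives the upper bound. $\square$
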